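# Edgeworth Expansions and Confidence Limits of Every Order for Estimating Function-Based Markov Chain Monte Carlo Samplers

Claude

*Autonomous unpublished manuscript*

When a standardized estimating function $S(\theta)$ is discontinuous, inferences can be made by sampling from the density proportional to $\exp\{-|S(\theta)|^2/2\}$. The existing justification is of first order. In this article we develop a theory of every order. We assume iid data, a fixed dimension, a unique nondegenerate root, and a bounded estimating function that is smooth except for a jump where a response with a smooth conditional density crosses a linear threshold. Ordinary and instrumental quantile regression are the leading cases. The errors in the theorem of Tian, Liu, and Wei (2007) are then $O_p(n^{-1/4})$, and this order is attained. Nevertheless, for any contrast whose influence function jumps, the studentized mean of the sampler has an Edgeworth expansion of every order in powers of $n^{-1/2}$, without Cramér's condition. For any given $k$, rerunning the sampler on a vanishing fraction of the data gives confidence limits for such a contrast with coverage error $O(n^{-k/2})$.

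KEY WORDS: Coverage accuracy; Cramér's condition; Instrumental variable; Quantile regression; Quasi-posterior; Richardson extrapolation.

## 1. INTRODUCTION

Suppose that a $p\times1$ parameter $\theta_0$ is defined by $E\psi_i(\theta_0)=0$, where $\psi_i(\theta)\in\mathbb R^p$ is computed from the $i$th member of an iid sample $X$ of size $n$. Put

$$\tilde S_X(\theta)=n^{-1/2}\sum_{i=1}^n\psi_i(\theta),\qquad \Pi_X(\theta)=n^{-1}\sum_{i=1}^n\psi_i(\theta)\psi_i(\theta)',\qquad S_X=\Pi_X^{-1/2}\tilde S_X,$$

using the Moore–Penrose inverse if necessary. When $\psi_i$ has jumps, both the root of $\tilde S_X$ and its standard error can be hard to compute. Tian, Liu, and Wei (2007) used the Metropolis algorithm to generate a vector $\tilde\theta_X$ with density proportional to

$$\exp\{-|S_X(\theta)|^2/2\}\,I(\theta\in\Omega_X),\tag{1}$$

where $\Omega_X$ is a neighborhood of a consistent estimate. Let $Z$ be $N(0,I_p)$, and let $\hat\theta_X$ be the point estimate. Under local linearity and asymptotic normality of $S_X$, their Theorem A.1 states that

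$$\begin{aligned}d_1(h)&=E[h\{S_X(\tilde\theta_X)\}\mid X]-Eh(Z),\\ d_2(h)&=E[h\{n^{1/2}(\tilde\theta_X-\hat\theta_X)\}\mid X]-Eh\{n^{1/2}(\hat\theta_X-\theta_0)\}\end{aligned}\tag{2}$$

are $o_p(1)$ for bounded Lipschitz $h$. We take $\hat\theta_X$ to be the mean of (1), one of the two choices they suggested. Their interval for a contrast $a'\theta_0$ treats

$$T_n=a'(\hat\theta_X-\theta_0)/\hat\sigma_X$$

as standard normal, where $\hat\sigma_X^2$ is the variance of $a'\tilde\theta_X$ given $X$. Chernozhukov and Hong (2003) gave a general normal approximation for such samplers. It was extended to increasing dimension by Belloni and Chernozhukov (2009), and to moment conditions that hold only approximately by Chernozhukov, Hansen, Kong, and Wang (2025). All of these results are of first order.

Higher-order results are available for other methods, mainly in quantile regression. For a single coefficient, the method of Hall and Sheather (1988) has coverage error $O(n^{-2/3}\log n)$ under a Cramér-type condition on the design, and nearly $n^{-4/5}$ with higher-order differences (Portnoy 2012). The smoothed estimator and bootstrap of Horowitz (1998) give symmetric tests that are correct through order $n^{-\gamma}$, with $\gamma<1$ arbitrarily close to 1. More is known when there are no nuisance coefficients. For the entire vector, smoothed empirical likelihood attains $O(n^{-2})$ (Whang 2006), and there are finite-sample regions, whose projections are conservative (Chernozhukov, Hansen, and Jansson 2009). For one unconditional quantile, Goldman and Kaplan (2017) obtained $O(n^{-3/2}\log^3n)$.

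In this article we consider estimating functions that are smooth apart from one threshold, under conditions (C1)–(C4) of Section 2. We replace $o_p(1)$ in (2) by $O_p(n^{-1/4})$, which is sharp for $d_1$. We then expand the distribution of $T_n$ to every order. No Cramér condition is needed, so all covariates may be discrete. Finally, we construct confidence limits for $a'\theta_0$ whose coverage error is smaller than any prescribed power of $1/n$, using only runs of the sampler. We are not aware of an earlier higher-order theory for (1) with discontinuous $\psi_i$. The origins of our techniques are discussed in Section 4.

## 2. INFERENCES OF EVERY ORDER FOR $a'\theta_0$ VIA THE SAMPLER

Write a generic observation as $(Y,V)$, with $Y$ real, and suppose that

$$\psi(\theta)=B(Y,V,\theta)+J(Y,V,\theta)\,I(Y\le\theta'D),\tag{3}$$

where $D\in\mathbb R^p$ is a function of $V$. The dimension $p$ is fixed. The parameter space $\Theta$ is compact and convex, with $\theta_0$ in its interior. We assume the following.

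**(C1)** $D$ is bounded. The functions $B$ and $J$, and each of their partial derivatives in $(y,\theta)$, are uniformly bounded. Given $V$, the response has a uniformly bounded density $f(y\mid V)$. For some $c>0$, each derivative of $f$ in $y$ exists and is uniformly bounded on $|y-\theta_0'D|<c$.

**(C2)** The function $\mu(\theta)=E\psi(\theta)$ vanishes in $\Theta$ only at $\theta_0$. The matrices $A=\partial\mu(\theta_0)/\partial\theta'$ and $\Sigma=E\psi(\theta_0)\psi(\theta_0)'$ are nonsingular.

**(C3)** Let $f_0=f(\theta_0'D\mid V)$ and $J_0=J(\theta_0'D,V,\theta_0)$. With positive probability, $f_0\,(a'A^{-1}J_0)\,D\ne0$.

**(C4)** $\Omega_X\subset\Theta$, and $\Omega_X$ contains the ball of radius $n^{-1/2}\log n$ about $\theta_0$, except with probability smaller than every power of $1/n$.

Condition (C3) says that the influence function of the contrast does jump. Condition (C4) allows $\Omega_X=\Theta$.

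It is convenient to use standard coordinates. Replace $\psi$ by $O\Sigma^{-1/2}\psi$, $\theta$ by $-O\Sigma^{-1/2}A(\theta-\theta_0)$, and $Y$ by $Y-\theta_0'D$, with a suitable orthogonal $O$, and transform $D$ accordingly. This preserves $|S_X|$, $T_n$, and the form (3). After rescaling $a$, it gives

$$\theta_0=0,\qquad\Sigma=I_p,\qquad A=-I_p,\qquad a=(1,0,\ldots,0)'.\tag{4}$$

Let $\Phi$ and $\phi$ denote the standard normal distribution function and density. In the Appendix we show that there are polynomials $q_j$, free of $n$, such that for every $k$,

$$\sup_t\Big|\Pr(T_n\le t)-\Phi(t)-\phi(t)\sum_{j=1}^kn^{-j/2}q_j(t)\Big|=O(n^{-(k+1)/2}).\tag{5}$$

For the usual smooth statistics, $q_1$ is even and cancels from two-sided intervals. Here it also has an odd part. Let $H_0=1$, $H_1(t)=t$, $H_2(t)=t^2-1,\ldots$ be the Hermite polynomials, and let $\bar Z$ be an independent copy of $Z$. In the coordinates (4), define

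$$\Gamma(z)=E\{f_0|D'z|J_0J_0'\},\qquad c_{de}=-\tfrac12E\{H_d(Z_1)H_e(\bar Z_1)\,Z'\Gamma(Z-\bar Z)\bar Z\},$$

and $\rho(t)=c_{11}+c_{02}/2+(1+t^2)c_{22}/8$. Then, for $t>0$,

$$\Pr(|T_n|\le t)=2\Phi(t)-1-2n^{-1/2}t\rho(t)\phi(t)+O(n^{-1}).\tag{6}$$

The higher polynomials are complicated, but we need not compute them. They are the same at every sample size, so they can be learned from small samples. Fix an integer $k\ge2$ and $0<\delta<1/4$, and put $b=\lceil n^\delta\rceil$ and $K=\lceil k/\delta\rceil$. The following procedure uses $O(n^{1-\delta})$ pilot observations, kept separate from the $n$ observations used for $T_n$.

First, given two disjoint pilot blocks of sizes $n_1$ and $n_2$, run the sampler on each and form

$$T(n_1,n_2)=a'(\hat\theta^{(1)}-\hat\theta^{(2)})/\hat\sigma^{(1)}.$$

Replace this by 0 if it is undefined or exceeds $\log^2n$ in absolute value. For $1\le j\le K$ and $1\le l\le K+1$, let $\bar H_{djl}$ be the average of $H_d\{T(jb,lb^2)\}$ over $\lceil n^{1-3\delta}\rceil$ fresh pairs of blocks.

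Second, extrapolate in both block sizes. Let $\omega_0,\ldots,\omega_K$ be the Lagrange weights that evaluate a polynomial of degree $K$ at $n^{-1/2}$ from its values at $0,b^{-1/2},\ldots,(Kb)^{-1/2}$. Let $\omega_1^*,\ldots,\omega_{K+1}^*$ be those that evaluate it at 0 from its values at $1,2^{-1/2},\ldots,(K+1)^{-1/2}$. Put

$$\hat c_d=\sum_{j=1}^K\sum_{l=1}^{K+1}\omega_j\omega_l^*\bar H_{djl},\qquad \hat e(t)=-\phi(t)\sum_{d=1}^{6k}\frac{\hat c_d}{d!}H_{d-1}(t).\tag{7}$$

Then $\Phi+\hat e$ estimates the distribution function of $T_n$.

Third, compute $2k$ independent copies $\hat e_1,\ldots,\hat e_{2k}$ of $\hat e$. Starting from $t_{-1}=-\infty$ and $t_0=\Phi^{-1}(\alpha)$, define

$$\Phi(t_i)=\Phi(t_{i-1})-\hat e_i(t_{i-1})+\hat e_i(t_{i-2}),\qquad i=1,\ldots,2k,\tag{8}$$

and let $\hat t_\alpha=t_{2k}$. The recursion is well defined for all large $n$. The lower confidence limit $a'\hat\theta_X-\hat t_\alpha\hat\sigma_X$ has coverage $\alpha+O(n^{-k/2})$. Two such limits give a two-sided interval with the same accuracy. Its length is $1+O_p(n^{-1/2})$ times that of the uncalibrated interval based on $T_n$.

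## 3. EXAMPLES

For the first example, consider instrumental quantile regression at level $\pi_0\in(0,1)$, with bounded regressors $D$ and bounded instruments $J=J(V)$:

$$\psi(\theta)=J\{I(Y\le\theta'D)-\pi_0\}.$$

Assume that the density satisfies (C1) and that (C2) holds. Here $A=E(f_0JD')$, so

$$E\{f_0(a'A^{-1}J)D'\}=a',\qquad E(f_0D'A^{-1}J)=p.$$

Thus (C3) holds for every $a\ne0$, and so does the sharpness condition in Theorem A.1(a). In ordinary quantile regression, $J=D$ and $\mu$ is the gradient of a convex function. Then (C2) holds whenever $E(f_0DD')$ is positive definite.

For the second example, take the median of one population. In standard coordinates, $\Gamma(z)=2|z|$. Writing $Z$ and $\bar Z$ in terms of the independent variables $(Z\pm\bar Z)/\sqrt2$ gives

$$c_{11}=-\frac7{2\sqrt\pi},\qquad c_{02}=\frac3{2\sqrt\pi},\qquad c_{22}=\frac{11}{4\sqrt\pi}.$$

Hence, for every density satisfying the conditions,

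$$\Pr(|T_n|\le t)=2\Phi(t)-1+\frac{11\,t(7-t^2)\phi(t)}{16\sqrt{\pi n}}+O(n^{-1}).$$

The uncalibrated 95% interval therefore overcovers by about $.14n^{-1/2}$. Although $\tilde S_X(\theta_0)$ is a lattice variable, (5) has no oscillating term at any order.

For the third example, consider the censored median regression function of Ying, Jung, and Wei (1995),

$$\psi(\theta)=V\{I(Y\ge\theta'V)/G(\theta'V)-1/2\},$$

where $V$ includes an intercept. Suppose that the censoring survival function $G$ is known, smooth, and bounded away from 0 on the range of $\theta'V$. Then, apart from a null set of $\theta$, this has the form (3) with $D=V$ and $J=-V/G(\theta'V)$. The results apply whenever (C1)–(C4) hold.

## 4. REMARKS

Our assumptions are stronger than the local linearity condition of Tian et al. (2007). In particular, they do not cover the third example when $G$ is replaced by its Kaplan–Meier estimate. Like their theorem, ours concerns the target density (1) and ignores Monte Carlo error. The rate $n^{-k/2}$ refers to coverage over all of the data, including the pilot observations; given the pilot, the error is $O_p(n^{-1+2\delta})$. The extrapolation weights grow quickly with $K$, and we make no claim about performance in small samples.

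The order $n^{-1/4}$ is familiar from Kiefer (1967). Portnoy (2012) observed that a centered remainder of this size should affect coverage only through its square. The iterated replacement argument in Step 5 of the proof is a classical extension of Lindeberg's method (see Götze 1985). Bounding a characteristic function by freeing a subset of the observations is standard for $U$-statistics (Bickel, Götze, and van Zwet 1986). The additional point in Step 7 is that the locations of the jumps can take the place of Cramér's condition at arbitrarily high frequencies. Extrapolation over sample sizes follows Bickel and Yahav (1988) and Bertail (1997), and (8) is in the spirit of iterated calibration (Beran 1987).

## APPENDIX: THEORETICAL JUSTIFICATION

**Theorem A.1.** Assume that the observations are iid, that $\psi$ has the form (3), and that (C1)–(C4) hold.

(a) Uniformly over $h$ bounded by 1 with Lipschitz constant at most 1, both $d_1(h)$ and $d_2(h)$ are $O_p(n^{-1/4})$. If $\Pr(f_0D'A^{-1}J_0\ne0)>0$ and $h(w)=\exp(-|w|^2/2)$, then $n^{1/4}d_1(h)$ has a nondegenerate normal limit.

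(b) There are polynomials $q_1,q_2,\ldots$, free of $n$, such that (5) holds for every $k$.

(c) The odd part of $q_1$ is $-t\rho(t)$, so (6) holds.

(d) For fixed $k\ge2$, $0<\delta<1/4$, and $0<\alpha<1$, the procedure (7)–(8) satisfies

$$\sup_t|\Phi(t)+\hat e(t)-\Pr(T_n\le t)|=O_p(n^{-1+2\delta})$$

and

$$\Pr(a'\theta_0\ge a'\hat\theta_X-\hat t_\alpha\hat\sigma_X)=\alpha+O(n^{-k/2}).$$

Moreover, $\hat t_\alpha=\Phi^{-1}(\alpha)+O_p(n^{-1/2})$, and the coverage given the pilot data is $\alpha+O_p(n^{-1+2\delta})$.

*Proof.* We use the coordinates (4) and take $n$ large. Write $\epsilon=n^{-1/2}$, $\ell=\log n$, $\theta=\epsilon z$, and $\mathcal B=\{|z|\le2\ell\}$. The letters $c$ and $C$ denote positive constants, and $L$ denotes a quantity of the form $C\ell^C$. They may change at each occurrence unless subscripted. A quantity, or the probability of an event, is *negligible* if it is smaller than every power of $1/n$. We use $\phi$ also for the $N(0,I_p)$ density.

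### Step 1. Moments

Because $f$ and $D$ are bounded, uniformly over $\theta\in\Theta$,

$$E\sup_{|\bar\theta-\theta|\le r}|\psi(\bar\theta)-\psi(\theta)|\le Cr.\tag{A.1}$$

Take one entry from each of $\psi(\epsilon z^1),\ldots,\psi(\epsilon z^r)$. Their product is a sum, over subsets $\mathcal I$ of $\{1,\ldots,r\}$, of smooth functions of $(Y,\epsilon z^1,\ldots,\epsilon z^r)$ multiplied by $I(Y\le\epsilon\min_{i\in\mathcal I}D'z^i)$. The indicator is absent when $\mathcal I$ is empty. Given $V$, split the integral over $y$ at 0 and apply Taylor's formula. For every $N$, the product has expectation

$$\sum_{e=0}^N\epsilon^e\mathcal K_e(z^1,\ldots,z^r)+O(L\epsilon^{N+1})\quad\text{on }\mathcal B^r.\tag{A.2}$$

Here $\mathcal K_e$ is the expectation of a homogeneous polynomial of degree $e$, with bounded coefficients, in the $z^i$ and the minima. Now

$$\min_i D'(x+w^i)=D'x+\min_iD'w^i.$$

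Thus $\mathcal K_e(x+w^1,\ldots,x+w^r)$ is a polynomial of degree at most $e$ in $x$, whose coefficients are polynomially bounded in the $w^i$.

In particular, because $2\min(s,\bar s)=s+\bar s-|s-\bar s|$, there are a quadratic form $\mu_2$ with values in $\mathbb R^p$ and a linear matrix-valued map $M$ such that

$$\begin{aligned}E\psi(\epsilon z)&=-\epsilon z+\epsilon^2\mu_2(z)+O(L\epsilon^3),\\ E\psi(\epsilon z)\psi(\epsilon\bar z)'&=I_p+\epsilon\{M(z)+M(\bar z)'-\tfrac12\Gamma(z-\bar z)\}+O(L\epsilon^2).\end{aligned}\tag{A.3}$$

### Step 2. The statistic as a holomorphic functional

Consider bounded Borel functions $u=(u_1,u_2):\mathcal B\to\mathbb C^p\times\mathbb C^{p\times p}$, with supremum norm $\|u\|$ and $L^1$ norm $\|u\|_1$. For real $x$, let $u^x(z)=(x-z,I_p)$, and put

$$\mathcal N(r)=\{u:\|u-u^x\|<r\text{ for some }|x|\le\ell\}.$$

Let $m(u)$ and $\sigma^2(u)$ be the mean and variance of $z_1$ under the normalized weight $\exp(-u_1'u_2^{-1}u_1/2)$ on $\mathcal B$, with no complex conjugation. Let $T(u)=m(u)/\sigma(u)$. For $u=u^x+v$,

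$$m=x_1+\mathcal I_1/\mathcal I_0,\qquad \sigma^2=1+\mathcal I_2/\mathcal I_0-(\mathcal I_1/\mathcal I_0)^2,\tag{A.4}$$

where, with $v$ evaluated at $x+w$,

$$\mathcal I_d=(2\pi)^{-p/2}\int_{x+w\in\mathcal B}H_d(w_1)\exp\{-\tfrac12(v_1-w)'(I_p+v_2)^{-1}(v_1-w)\}\,dw.$$

If $|x|\le\ell$ and $\|v\|<\ell^{-3}$, then the exponent is $-|w|^2/2+O(1/\ell)$. Hence $(\mathcal I_0,\mathcal I_1,\mathcal I_2)=(1,0,0)+O(1/\ell)$, and the error is negligible at $v=0$. It follows that $m$, $\sigma$, $1/\sigma$, and $T$ are holomorphic and bounded by $L$ on $\mathcal N(\ell^{-3})$, and are real at real $u$.

Write $\mathrm d$ for the Fréchet derivative. Differentiating under the integrals, and then applying Cauchy's estimate, gives on $\mathcal N(\ell^{-3}/2)$

$$|\mathrm dT(u)[v]|\le L\|v\|_1,\qquad|\mathrm d^2T(u)[v,\bar v]|\le L\|v\|_1\|\bar v\|.\tag{A.5}$$

Up to a negligible multiple of $\|v\|$,

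$$\mathrm dT(u^x)[v]=\int_{x+w\in\mathcal B}\{w_1-\tfrac12x_1H_2(w_1)\}\{w'v_1+\tfrac12w'v_2w\}\phi(w)\,dw.\tag{A.6}$$

Define $\beta_u$ by $\mathrm dT(u)[(\xi,0)]=\beta_u'\xi$ for constant vectors $\xi$. Then (A.5) and (A.6) give

$$\beta_u=(1,0,\ldots,0)'+o(1)\quad\text{uniformly on }\mathcal N(n^{-1/5}).\tag{A.7}$$

### Step 3. Concentration and localization

Let $\xi_i=\psi_i(0)$ and $W=\epsilon\sum_i\xi_i$. Define

$$\zeta_i(z)=\big(\epsilon\psi_i(\epsilon z)+\epsilon^2z,\ \epsilon^2\{\psi_i(\epsilon z)\psi_i(\epsilon z)'-I_p\}\big),\qquad\eta_i=\zeta_i-(\epsilon\xi_i,0).$$

The function $z\mapsto(\tilde S_X(\epsilon z),\Pi_X(\epsilon z))$ on $\mathcal B$ is

$$U=u^0+\sum_i\zeta_i=u^W+\sum_i\eta_i.$$

By (A.1) and (A.3),

$$\|\zeta_i\|+\|\eta_i\|\le C\epsilon,\qquad E\|\eta_i\|\le L\epsilon^2,\qquad\|E\zeta_i\|=\|E\eta_i\|\le L\epsilon^3.\tag{A.8}$$

For each $1\le N\le n$, with probability at least $1-\exp(-\ell^3)$,

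$$\Big\|\sum_{i\le N}\eta_i\Big\|\le L(\epsilon^{3/2}N^{1/2}+\epsilon),\qquad\Big\|\sum_{i\le N}\zeta_i\Big\|\le L\epsilon N^{1/2},\tag{A.9}$$

and the second component of these sums is bounded by $L\epsilon$. To see this, cover $\mathcal B$ by $n^C$ cells of diameter at most $1/n$. At one point of each cell, Bernstein's inequality gives the bounds with failure probability $C\exp(-2\ell^3)$. The oscillation of $\eta_i$ over a cell is at most $C\epsilon$, and has mean at most $C\epsilon^2/n$ by (A.1). Bernstein's inequality therefore bounds the sum of the oscillations by $L\epsilon$, with the same failure probability. A union bound proves the claim.

By Hoeffding's inequality, the event $|W|>\ell$ is negligible. Thus $U\in\mathcal N(L\epsilon^{1/2})$ outside a negligible event.

The same covering argument on $\Theta$, with Hoeffding's inequality at the chosen points, shows that $\sup_\Theta|\tilde S_X-n^{1/2}\mu|\le\ell^{3/4}$ outside a negligible event. By (C2), $|\mu(\theta)|\ge c|\theta|$ on $\Theta$. Also, $\Pi_X$ is bounded and $\tilde S_X$ lies in its range. Hence $|S_X(\epsilon z)|\ge c|z|$ whenever $|z|\ge\ell^{4/5}$. By (C4), replacing $\Omega_X$ by $\epsilon\mathcal B$ changes the relevant integrals negligibly. Outside a negligible event, therefore,

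$$(n^{1/2}a'\hat\theta_X,\ n^{1/2}\hat\sigma_X,\ T_n)-(m(U),\ \sigma(U),\ T(U))\quad\text{is negligible.}\tag{A.10}$$

### Step 4. Proof of (a)

No contrast is involved here, so take $O=I_p$. Let $R$ be the first component of $\sum_i(\eta_i-E\eta_i)$. Outside a negligible event, uniformly on $\mathcal B$,

$$S_X(\epsilon z)=W-z+R(z)+O(L\epsilon),\qquad |R(z)|\le L\epsilon^{1/2}.$$

This also holds for $S_X$ in its original standardization, because there $\Pi_X=\Sigma+O(L\epsilon)$. Consequently,

$$\phi\{S_X(\epsilon z)\}=\phi(z-W)\{1+(z-W)'R(z)+O(L\epsilon)\}.$$

Put $\Lambda_n=\int_{\mathcal B}(1+|z-W|^2)\phi(z-W)|R(z)|\,dz$ and $\tilde z=n^{1/2}\tilde\theta_X$. Outside a negligible event, each of the following is at most $C\Lambda_n+L\epsilon$:

- the total variation distance between the conditional law of $\tilde z$ and $N(W,I_p)$;
- the distance $|n^{1/2}\hat\theta_X-W|$;
- the conditional mean of $|S_X(\tilde\theta_X)-W+\tilde z|$.

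By (A.1), $E|R(z)|^2\le C\epsilon|z|$. Because $W$ is sub-Gaussian uniformly in $n$, the Cauchy–Schwarz inequality gives $E\Lambda_n=O(\epsilon^{1/2})$. The bounded Lipschitz distance between $Z$ and a standardized sum of iid vectors with finite third moments is $O(\epsilon)$ (Bhattacharya and Rao 1976, chap. 3). These facts prove both upper bounds.

For the stated $h$, put $\chi=\{h-Eh(Z)\}\phi$. Then $\int\chi=0$, and Taylor's formula gives

$$\epsilon^{-1/2}d_1(h)=\Xi_n(W)\{1+o_p(1)\}+o_p(1),\qquad\Xi_n(x)=\epsilon^{-1/2}\int_{\mathcal B}\nabla\chi(x-z)'R(z)\,dz.$$

By (A.3), $\operatorname{cov}\{R(z),W\}=O(L\epsilon)$, and

$$\operatorname{cov}\{R(z),R(\bar z)\}=\tfrac12\epsilon\{\Gamma(z)+\Gamma(\bar z)-\Gamma(z-\bar z)\}+O(L\epsilon^2).$$

For fixed $x$, the summands of $\Xi_n(x)$ are bounded by $C\epsilon^{1/2}$. Thus $(W,\Xi_n(x))$ converges to a centered normal pair with independent components. Because $\int\nabla\chi=0$, the variance of the second component is, for every $x$,

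$$-\tfrac12\iint\nabla\chi(w)'\Gamma(w-\bar w)\nabla\chi(\bar w)\,dw\,d\bar w=E\Big\{f_0(D'J_0)^2\int\chi_D^2\Big\}.$$

Here $\chi_D$ is the density of the image of $\chi(w)\,dw$ under $w\mapsto D'w$, and $D=0$ contributes nothing. The identity follows from two integrations by parts. The variance is positive, because $\chi_D$ is a nonzero multiple of the difference between two distinct normal densities.

On each compact set, the Lipschitz constant of $\Xi_n$ has bounded mean. Approximating $W$ by the nearest point of a fine finite grid therefore shows that $\Xi_n(W)$ has the same normal limit.

### Step 5. Expansion of smooth expectations

Call a functional *tame* if it is holomorphic and bounded by some $L$ on some $\mathcal N(1/L)$. By Cauchy's estimate, each of its derivatives is bounded by $L$ on a smaller set of the same form.

Let $F=\Psi(m,\sigma)$, where $\Psi$ is either a fixed polynomial in $(m,\sigma,1/\sigma)$, or $\{\exp(\mathrm i\tau m/\sigma)-1\}/\tau$ with $0<|\tau|\le L$. Then $F$ is tame, uniformly in $\tau$, because $T(u^x)$ is real and (A.5) holds. In expectations, we set a functional to 0 when its argument is outside $\mathcal N(n^{-1/5})$.

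We claim that for every $k$,

$$EF(U)=\sum_{j=0}^k\epsilon^jE(P_j\Psi)(Z_1,1)+O(L\epsilon^{k+1}).\tag{A.11}$$

Here $P_0$ is the identity, and $P_j$ is a differential operator in $(m,\sigma)$ whose coefficients are polynomials in $m$, free of $n$ and $\Psi$.

Let $\gamma=(\epsilon Z^*,0)$, where $Z^*$ is $Z$ conditioned on $|Z|\le\ell$. Each moment of $Z^*$ differs negligibly from that of $Z$. Define, without any truncation,

$$\Delta F(u)=EF(u+\zeta_1)-EF(u+\gamma).$$

The functionals $\Delta^iF$ are linear combinations of averages of translates of $F$, so Fubini's theorem lets us take expectations inside their derivatives. A second-order Taylor expansion, (A.8), and $E\xi_1\xi_1'=I_p$ show that $\epsilon^{-3}\Delta F$ is tame. By induction, $\epsilon^{-3i}\Delta^iF$ is tame for each fixed $i$.

For $r+s\le n$, let $\mathcal E_{r,s}F$ be the expectation of $F$ at $u^0$ plus $r$ copies of $\zeta_1$ and $s$ copies of $\gamma$, all independent. As in Step 3, this argument lies in $\mathcal N(L\epsilon^{1/2})$ outside a negligible event. Replacing one summand at a time gives, up to a negligible error,

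$$\mathcal E_{r,s}F=\mathcal E_{0,r+s}F+\sum_{l=0}^{r-1}\mathcal E_{l,r+s-1-l}\Delta F.$$

Iterating this identity, and using $n^{k+1}\epsilon^{3k+3}=\epsilon^{k+1}$, we obtain

$$EF(U)=\sum_{i=0}^k\binom ni\mathcal E_{0,n-i}\Delta^iF+O(L\epsilon^{k+1}).\tag{A.12}$$

Up to a negligible error, $\mathcal E_{0,n-i}$ averages over $u^x$, $|x|\le\ell$, with respect to the $N\{0,(1-i\epsilon^2)I_p\}$ density.

Now $\Delta^iF(u^x)$ is a signed sum of terms $EF(u^x+v)$, where $v$ is a sum of $i$ independent copies of $\zeta_1$ or $\gamma$. Expand in $v$ to order $N$, with remainder $O(L\epsilon^{N+1})$. By (A.4), up to a negligible error, the term of order $r$ is a finite sum of products of two factors:

- a derivative of $\Psi$ of order at most $r$, evaluated at $(x_1,1)$;
- an integral, over finitely many variables $w^l$, of a fixed polynomial times $\prod_l\phi(w^l)$ times a product of $r$ entries of $v$ at the points $x+w^l$.

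By independence and (A.2), the expectation of the last product has an expansion in powers $\epsilon^e$ with $e\ge r$. The coefficient of $\epsilon^e$ is a polynomial of degree at most $e-r$ in $x$. The integrals of these coefficients may be extended to $\mathbb R^p$ at negligible cost. Therefore

$$\Delta^iF(u^x)=\sum_{e=0}^N\epsilon^eQ_{ie}\Psi(x)+O(L\epsilon^{N+1}),$$

where $Q_{ie}\Psi(x)$ is a combination of derivatives of $\Psi$ at $(x_1,1)$ with fixed polynomial coefficients in $x$. Define the *weight* of a term as the degree of its coefficient plus twice the order of its derivative. Every term of $Q_{ie}$ has weight at most $2e$. Also, $Q_{ie}=0$ for $e<3i$, because $\Delta^iF(u^x)=O(L\epsilon^{3i})$ for every fixed $x$ and polynomial $\Psi$.

Take $N=3k$ and substitute into (A.12). The factor $\binom ni$ is a polynomial of degree $i$ in $\epsilon^{-2}$. The $N\{0,(1-i\epsilon^2)I_p\}$ density expands in terms $\epsilon^{2l}\phi(x)$ times polynomials of degree at most $2l$. Collecting powers of $\epsilon$ and integrating out $x_2,\ldots,x_p$ proves (A.11). A term that contributes to $P_j$ has $j\ge e-2i+2l\ge e/3+2l$. Its weight is thus at most $2e+2l\le6j$.

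If $\Psi=h(m/\sigma)$, then a derivative of order $r$ at $(t,1)$ is a combination of terms $t^sh^{(s')}(t)$ with $s,s'\le r$. Integration by parts turns (A.11) into

$$Eh\{T(U)\}=\int h(t)\Big\{1+\sum_{j=1}^k\epsilon^jp_j(t)\Big\}\phi(t)\,dt+O(L\epsilon^{k+1}),\qquad\deg p_j\le6j.\tag{A.13}$$

Taking $h=1$ shows that $\int p_j\phi=0$. Hence $p_j\phi$ is the derivative of $q_j\phi$ for some polynomial $q_j$.

### Step 6. A decoupling lemma

**Lemma A.1.** Let $v_1,\ldots,v_N$, $N\le n$, be independent elements of a complex normed space, with $\|v_i\|_*\le1$. Let $v=\sum_iv_i$, and let $a_i$ be a real function of $v_i$. Let $Q$ be holomorphic, with $|Q|\le1$, on the open unit ball. Suppose that

$$\Pr(\|v\|_*>1/2)\le\exp(-\ell^3),\qquad\sum_i(1-|Ee^{\mathrm ia_i}|)\ge\ell^3.$$

If a real random variable $\Upsilon$ equals a constant plus $\sum_ia_i+Q(v)$ whenever $\|v\|_*\le1/2$, then $|Ee^{\mathrm i\Upsilon}|$ has a negligible bound depending only on $n$.

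*Proof.* Let $P$ be the Taylor polynomial of $e^{\mathrm iQ}$ at 0 of degree $\nu=\lceil\ell^{3/2}\rceil$. By Cauchy's estimate, $|e^{\mathrm iQ}-P|\le C2^{-\nu}$ on the ball of radius $1/2$. By polarization, the symmetric $j$-linear form in $P$ has norm at most $e\,j^j/j!\le e^{j+1}$.

Expand $P(\sum_iv_i)$ by multilinearity. Each term involves at most $\nu$ of the $v_i$, and the supremum norms of the terms sum to at most $\exp(C\ell^{5/2})$. When a term is multiplied by $\exp(\mathrm i\sum_ia_i)$ and its expectation is taken, the variables not involved contribute a factor of modulus at most $\exp(\nu-\ell^3)$. Adding the contribution of the event $\|v\|_*>1/2$ gives

$$|Ee^{\mathrm i\Upsilon}|\le C2^{-\nu}+C\exp(C\ell^{5/2}-\ell^3).\qquad\square$$

### Step 7. Proof of (b)

Set $T=0$ outside $\mathcal N(\ell^{-3})$. We show that, for some $L_0\ge\ell$,

$$\sup_{|\tau|\ge L_0}|Ee^{\mathrm i\tau T(U)}|\quad\text{is negligible.}\tag{A.14}$$

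*Case 1: $L_0\le|\tau|\le c_0/\epsilon$, with $c_0$ small.* Put $N=\lceil8\ell^3/(\tau\epsilon)^2\rceil$, which is at most $n$ if $L_0$ is large. Condition on the observations with $i>N$. Outside a negligible event, $u=u^0+\sum_{i>N}\zeta_i$ lies in $\mathcal N(n^{-1/5})$. Take

$$v_i=\zeta_i,\qquad a_i=\tau\,\mathrm dT(u)[\zeta_i],\qquad Q(v)=\tau\{T(u+v)-T(u)-\mathrm dT(u)[v]\}.$$

By (A.5), $|Q(v)|\le L_1|\tau|\|v\|^2$ for $\|v\|\le\ell^{-3}/4$. Use the norm $\|v\|_*=(L_1|\tau|)^{1/2}\|v\|$. If $L_0$ is large, then $|Q|\le1$ on its unit ball, and $\|v_i\|_*\le L\epsilon^{1/2}\le1$. By (A.9), $\|\sum_iv_i\|_*\le L|\tau|^{-1/2}\le1/2$ with the required probability.

The vector $\xi_i$ is bounded, with mean 0 and covariance $I_p$. Thus (A.5), (A.7), and (A.8) give

$$|Ee^{\mathrm ia_i}|\le|Ee^{\mathrm i\tau\epsilon\beta_u'\xi_i}|+L|\tau|\epsilon^2\le1-\tfrac14\tau^2\epsilon^2+L|\tau|\epsilon^2\le1-\tfrac18\tau^2\epsilon^2.$$

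None of the quantities $L$ here depends on $L_0$, so $L_0$ can be chosen to meet all of these requirements. Lemma A.1 now applies.

*Case 2: $|\tau|>c_0/\epsilon$.* By (C1) and (C3), there are $c_1>0$ and a set $\mathcal V$ of positive probability such that, for $V\in\mathcal V$,

$$|D|\ge c_1,\qquad|a'J_0|\ge c_1,\qquad f(y\mid V)\ge c_1\ \text{ for }|y|\le c_1.$$

The law of an observation is therefore a mixture with a component of weight $2c_1\epsilon\ell^2\Pr(V\in\mathcal V)$, under which $V\in\mathcal V$ and $Y=\epsilon s$, with $s$ uniform on $[-\ell^2,\ell^2]$ and independent of $V$.

Outside a negligible event, at least $N=\lceil\epsilon^{-1/5}\rceil$ observations come from this component. Label the first $N$ of them $1,\ldots,N$. Condition on the mixture labels, on $V_1,\ldots,V_N$, and on all other observations. Then $s_1,\ldots,s_N$ are independent and uniform. Write $\zeta_i^s$ for $\zeta_i$ when $s_i=s$, and put $u^*=u^0+\sum_{i>N}\zeta_i$. Because $\|U-u^*\|\le CN\epsilon$, we have $u^*\in\mathcal N(n^{-1/5})$ outside a negligible event.

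The indicators $I(s\le D_i'z)$ and $I(\bar s\le D_i'z)$ differ only on a slab of width at most $|s-\bar s|/c_1$. Together with (C1), this gives

$$\|\zeta_i^s-\zeta_i^{\bar s}\|_1\le L\epsilon|s-\bar s|.\tag{A.15}$$

By (A.5), the function $g_i(s)=\epsilon^{-1}\mathrm dT(u^*)[\zeta_i^s]$ has Lipschitz constant at most some $L_2$. At $s=-\ell^2$ the indicator is 1 throughout $\mathcal B$, and at $s=\ell^2$ it is 0. Thus, by (A.7),

$$|g_i(-\ell^2)-g_i(\ell^2)|=|\beta_{u^*}'J(0,V_i,0)|+O(L\epsilon)\ge c_1/2.$$

Divide $[-\ell^2,\ell^2]$ into equal cells whose length $\lambda$ satisfies $1\le|\tau|\epsilon\lambda\le2$. Call a cell *good for $i$* if the increment of $g_i$ across it is at least $c_1\lambda/(8\ell^2)$ in absolute value. The other cells contribute at most $c_1/4$ to the total increment, and each good cell contributes at most $L_2\lambda$. Hence a fraction at least $1/L$ of the cells are good.

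Condition further on the cell containing each $s_i$. By the Chernoff bound, outside a negligible event at least $N/L$ of the $s_i$ lie in good cells.

On a good cell, $\tau\epsilon g_i$ has Lipschitz constant at most $2L_2/\lambda$, and its range contains an interval of length $c_1/(8\ell^2)$. A Lipschitz map increases Lebesgue measure by at most its Lipschitz constant. The conditional law of $\tau\epsilon g_i(s_i)$ therefore dominates $1/(2L_2)$ times Lebesgue measure on that interval. It follows that

$$1-|E\exp\{\mathrm i\tau\epsilon g_i(s_i)\}|\ge1/L.\tag{A.16}$$

Let $\bar s_i$ be the left endpoint of the cell containing $s_i$, and put $u=u^*+\sum_{i\le N}\zeta_i^{\bar s_i}$. Take

$$v_i=\zeta_i^{s_i}-\zeta_i^{\bar s_i},\qquad a_i=\tau\,\mathrm dT(u^*)[v_i],\qquad Q(v)=\tau\{T(u+v)-T(u)-\mathrm dT(u^*)[v]\},$$

with the norm

$$\|v\|_*=\epsilon^{-3/4}\max(\|v\|,\ \|v\|_1/\lambda).$$

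By (A.8) and (A.15), $\sum_i\|v_i\|_*\le LN\epsilon^{1/4}\le1/2$. On the unit ball, (A.5) gives

$$|Q(v)|\le L|\tau|\,\|v\|_1(\|u-u^*\|+\|v\|)\le L|\tau|\lambda\epsilon^{3/2}\le L\epsilon^{1/2}\le1.$$

By (A.16), $\sum_i(1-|Ee^{\mathrm ia_i}|)\ge N/L\ge\ell^3$. Because $U=u+\sum_iv_i$, Lemma A.1 applies. All bounds are uniform in $\tau$, which proves (A.14).

We now use Esseen's inequality (Feller 1971, sec. XVI.3). Let $G_1$ be a distribution function, and let $G_2$ have bounded variation, the same limits at $\pm\infty$, and derivative bounded by $C$. Their Fourier–Stieltjes transforms satisfy, for every $\tau_0>0$,

$$\sup|G_1-G_2|\le\frac1\pi\int_{|\tau|\le\tau_0}\frac{|\hat G_1(\tau)-\hat G_2(\tau)|}{|\tau|}\,d\tau+\frac{24C}{\pi\tau_0}.$$

Let $G_1$ be the distribution function of $T(U)I\{U\in\mathcal N(n^{-1/5})\}$. Take $G_2=\Phi+\phi\sum_{j\le k+1}\epsilon^jq_j$ and $\tau_0=n^{k+2}$. By (A.13), with $k+1$ terms and $h(t)=(e^{\mathrm i\tau t}-1)/\tau$, the range $|\tau|\le L_0$ contributes $O(L\epsilon^{k+2})$. The remaining range is negligible, by (A.14) and the Gaussian decay of $\hat G_2$. The last term of $G_2$ is $O(\epsilon^{k+1})$. Because $G_2$ is Lipschitz, (A.10) transfers the result to $T_n$. This proves (5).

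### Step 8. Proof of (c)

Let $F=h(T)$, with $h$ a polynomial. By (A.12), the quantity $\int hp_1\phi=-\int h^{(1)}q_1\phi$ is the coefficient of $\epsilon^3$ in $E\Delta F(u^Z)$. By (A.1) and (A.3), the moments of $\zeta_1$ that contribute at this order are:

- the mean, with coefficient $(\mu_2(z),\ M(z)+M(z)')$;
- the second moment of the first component, with coefficient $M(z)+M(\bar z)'-\Gamma(z-\bar z)/2$;
- the cross moment of the two components and the third moment of the first, both with coefficient $E\xi_1^{\otimes3}$.

First omit $\Gamma$. A derivative of $F$ in a constant direction $(\xi,0)$ at $u^x$ is a derivative in $x$. Gaussian integration by parts therefore reduces these contributions to

$$E\{h^{(1)}(Z_1)\,\mathrm dT(u^Z)[v^Z]\}+\tfrac16E(a'\xi_1)^3\,E\{h^{(1)}(Z_1)H_2(Z_1)\},$$

where

$$v^x(z)=\big(\mu_2(z)+M(z)x,\ M(z)+M(z)'+E\{(\xi_1'x)\xi_1\xi_1'\}\big),$$

and the integral in (A.6) is taken over $\mathbb R^p$. For $v=v^x$, both factors in braces in (A.6) are odd under $(x,w)\mapsto(-x,-w)$. Hence these contributions to $q_1$ are even.

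Next consider $\Gamma$. Put $\delta_d=\int H_d(w_1)\,w'v_1(x+w)\phi(w)\,dw$ and $t=x_1$. To second order in $v_1$, (A.4) gives

$$T=t+\delta_1-\tfrac12t\delta_2-\delta_0\delta_1-\tfrac12\delta_1\delta_2+t\big(\tfrac12\delta_0\delta_2+\tfrac12\delta_1^2+\tfrac38\delta_2^2\big),$$

apart from single integrals of quadratic forms in $v_1$. Those integrals receive no contribution, because $\Gamma(0)=0$. The contribution to $\delta_d\delta_e$ is $c_{de}$, and $c_{01}=c_{12}=0$ by symmetry. The total is

$$\int\Big\{h^{(1)}(t)\,t\big(\tfrac12c_{02}+\tfrac12c_{11}+\tfrac38c_{22}\big)+\tfrac12h^{(2)}(t)\big(c_{11}+\tfrac14t^2c_{22}\big)\Big\}\phi(t)\,dt=\int h^{(1)}(t)\,t\rho(t)\phi(t)\,dt.$$

Thus $\Gamma$ contributes the odd polynomial $-t\rho(t)$ to $q_1$.

### Step 9. Proof of (d)

Let $n_1=jb$ and $n_2=lb^2$. Because $b\ge n^\delta$, whatever is negligible at these sample sizes is negligible in $n$. Let $(m_1,\sigma_1)$ and $m_2$ be the functionals of Step 2 for the two blocks. By (A.10), outside a negligible event the truncation is inactive and, up to a negligible error,

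$$T(n_1,n_2)=\{m_1-(n_1/n_2)^{1/2}m_2\}/\sigma_1.$$

By independence, with the convention of Step 5 and up to a negligible error,

$$EH_d\{T(n_1,n_2)\}=\sum_{r=0}^d\frac{(-1)^r}{r!}\Big(\frac{n_1}{n_2}\Big)^{r/2}E\{\sigma_1^{-r}H_d^{(r)}(m_1/\sigma_1)\}\,Em_2^r.$$

Each expectation on the right is bounded, by (A.11). The same calculation with $H_d^2$ shows that $H_d\{T(n_1,n_2)\}$ has bounded variance.

Expand $Em_2^r$ by (A.11), and note that $n_1/n_2=O(1/b)$. For fixed $n_1$, the right side is then a polynomial of degree at most $K$ in $n_2^{-1/2}$, plus $O(Lb^{-(K+1)/2})$. The constant term of this polynomial is $EH_d(m_1/\sigma_1)$, and the weights $\omega_l^*$, which are free of $n$, extract it. By (A.13), for $d\ge1$,

$$EH_d(m_1/\sigma_1)=\sum_{r=1}^Kn_1^{-r/2}\int H_dp_r\phi+O(Lb^{-(K+1)/2}).$$

This polynomial in $n_1^{-1/2}$ vanishes at 0, so the weights $\omega_1,\ldots,\omega_K$ evaluate it at $\epsilon$. Because 0 is one of the nodes, these weights are $O\{(b/n)^{1/2}\}$. Since $K\delta\ge k$, we obtain

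$$E\hat c_d=\sum_{r=1}^k\epsilon^r\int H_dp_r\phi+O(\epsilon^k),\qquad\operatorname{var}(\hat c_d)=O(n^{-2+4\delta}),\qquad|\hat c_d|\le L(b/n)^{1/2}.\tag{A.17}$$

Put $\bar e=E\hat e$ and $G_n(t)=\Pr(T_n\le t)$. For $r\le k$, the polynomial $p_r$ is a combination of $H_1,\ldots,H_{6k}$. Also, $\int_{-\infty}^tH_d\phi=-H_{d-1}(t)\phi(t)$. Hence (5) and (A.17) give

$$\sup_t|G_n(t)-\Phi(t)-\bar e(t)|=O(\epsilon^k),\qquad\sup_t|\hat e(t)-\bar e(t)|=O_p(n^{-1+2\delta}).\tag{A.18}$$

Because $k\ge2$, this proves the first assertion of (d).

By the last bound in (A.17), the functions $\hat e_i$ and their derivatives are always bounded by $n^{-1/3}$. By induction, (8) is well defined, the $t_i$ stay in a fixed neighborhood of $t_0$, and

$$|t_i-t_{i-1}|\le(Cn^{-1/3})^i,\qquad i\ge1.$$

Because $\hat e_i$ is independent of $(t_{i-1},t_{i-2})$, taking expectations in (8) gives

$$E\{\Phi(t_i)+\bar e(t_{i-1})\}=E\{\Phi(t_{i-1})+\bar e(t_{i-2})\}=\cdots=\alpha.$$

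The pilot data are independent of $T_n$. Therefore, by (A.18),

$$\Pr(T_n\le\hat t_\alpha)=EG_n(t_{2k})=\alpha+E\{\bar e(t_{2k})-\bar e(t_{2k-1})\}+O(\epsilon^k)=\alpha+O(n^{-k/2}).$$

Finally, (A.17) and $\delta<1/4$ give $\hat c_d=O_p(\epsilon)$. Thus $t_1-t_0=O_p(\epsilon)$ and $t_{2k}-t_1=O_p(\epsilon^2)$. The conditional coverage is

$$G_n(t_{2k})=\alpha-\hat e_1(t_0)+\bar e(t_0)+O_p(\epsilon^2)=\alpha+O_p(n^{-1+2\delta}).\qquad\blacksquare$$

## REFERENCES

Belloni, A., and Chernozhukov, V. (2009), "On the Computational Complexity of MCMC-Based Estimators in Large Samples," *The Annals of Statistics*, 37, 2011–2055.

Beran, R. (1987), "Prepivoting to Reduce Level Error of Confidence Sets," *Biometrika*, 74, 457–468.

Bertail, P. (1997), "Second-Order Properties of an Extrapolated Bootstrap Without Replacement Under Weak Assumptions," *Bernoulli*, 3, 149–179.

Bhattacharya, R. N., and Rao, R. R. (1976), *Normal Approximation and Asymptotic Expansions*, New York: Wiley.

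Bickel, P. J., Götze, F., and van Zwet, W. R. (1986), "The Edgeworth Expansion for U-Statistics of Degree Two," *The Annals of Statistics*, 14, 1463–1484.

Bickel, P. J., and Yahav, J. A. (1988), "Richardson Extrapolation and the Bootstrap," *Journal of the American Statistical Association*, 83, 387–393.

Chernozhukov, V., Hansen, C., and Jansson, M. (2009), "Finite Sample Inference for Quantile Regression Models," *Journal of Econometrics*, 152, 93–103.

Chernozhukov, V., Hansen, C. B., Kong, L., and Wang, W. (2025), "Plausible GMM: A Quasi-Bayesian Approach," arXiv:2507.00555.

Chernozhukov, V., and Hong, H. (2003), "An MCMC Approach to Classical Estimation," *Journal of Econometrics*, 115, 293–346.

Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II (2nd ed.), New York: Wiley.

Goldman, M., and Kaplan, D. M. (2017), "Fractional Order Statistic Approximation for Nonparametric Conditional Quantile Inference," *Journal of Econometrics*, 196, 331–346.

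Götze, F. (1985), "Asymptotic Expansions in Functional Limit Theorems," *Journal of Multivariate Analysis*, 16, 1–20.

Hall, P., and Sheather, S. J. (1988), "On the Distribution of a Studentized Quantile," *Journal of the Royal Statistical Society*, Ser. B, 50, 381–391.

Horowitz, J. L. (1998), "Bootstrap Methods for Median Regression Models," *Econometrica*, 66, 1327–1351.

Kiefer, J. (1967), "On Bahadur's Representation of Sample Quantiles," *The Annals of Mathematical Statistics*, 38, 1323–1342.

Portnoy, S. (2012), "Nearly Root-n Approximation for Regression Quantile Processes," *The Annals of Statistics*, 40, 1714–1736.

Tian, L., Liu, J. S., and Wei, L. J. (2007), "Implementation of Estimating Function-Based Inference Procedures With Markov Chain Monte Carlo Samplers," *Journal of the American Statistical Association*, 102, 881–888.

Whang, Y.-J. (2006), "Smoothed Empirical Likelihood Methods for Quantile Regression Models," *Econometric Theory*, 22, 173–205.

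Ying, Z., Jung, S. H., and Wei, L. J. (1995), "Survival Analysis With Median Regression Models," *Journal of the American Statistical Association*, 90, 178–184.
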